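# A Short Proof of the Rate of Sparse Principal Component Analysis for Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the rate of convergence obtained by Wang, Han and Liu for sparse principal component analysis of a Gaussian vector autoregressive time series. The proof is a single Chernoff bound, made uniform over subspaces by Jensen's inequality. It uses no $\epsilon$-net, concentration theorem, restricted spectral norm or Cosine-Sine decomposition. It gives explicit constants for every series length and improves the dependence on the dimension of the subspace. We also show that the original statement needs a normalization of the covariance matrix, and we prove the rate in a scale invariant form that needs none.

## 1 Introduction

Principal component analysis summarizes a random vector in $\mathbb R^d$ by the span $\mathcal U$ of the $m$ leading eigenvectors of its covariance matrix $\Sigma$. In many applications the observations $X_1,\ldots,X_T$ form a time series. A basic model is the stationary Gaussian vector autoregression

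$$X_{t+1}=AX_t+Z_{t+1}\quad(t\in\mathbb Z),\qquad \|A\|_2<1 .$$

When $d$ is comparable to $T$ or larger, the sample eigenvectors can be inconsistent (Johnstone and Lu, 2009). It is therefore common to assume that $\mathcal U$ involves at most $s$ coordinates. Vu and Lei (2013) and Cai et al. (2013) find the minimax rates under this assumption for independent data. Wang et al. (2013) apply the estimator $\widehat U$ of Vu and Lei to autoregressive data. Their main result, Theorem 4.2, whose case $m=1$ is their Theorem 4.1, states that

$$\|\sin(U,\widehat U)\|_F=O_P\left[\frac{m}{\lambda_m-\lambda_{m+1}}\left\{\frac{s\log(d)}{T}\left(\frac{\|\Sigma\|_2}{1-\|A\|_2}\right)\right\}^{1/2}\right],\tag{1.1}$$

where $U$ is an orthonormal basis of $\mathcal U$ and $\lambda_k$ is the $k$-th largest eigenvalue of $\Sigma$.

The statement (1.1) needs one qualification. Changing the units of the data changes its right side but not its left side, and it is false if $\|\Sigma\|_2$ is unrestricted (Example 5.1). Its original proof treats $\|\Sigma\|_2/(1-\|A\|_2)$ as bounded in one step (Remark 4.3).

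That proof first bounds the error by the largest value of $|v^{\mathrm T}(S-\Sigma)v|$ over sparse unit vectors $v$, where $S$ is the sample covariance matrix. It then controls this restricted spectral norm by Gaussian concentration and an $\epsilon$-net. Later work supplies other tools for the second step. Basu and Michailidis (2015) use the Hanson–Wright inequality, as do Fujimori et al. (2021) for penalized estimators of the leading eigenvector. Han and Li (2018) bound the expected spectral norm error for Gaussian series. For independent data, Vu and Lei (2013, Theorem 3.3) work directly with the difference of two projections. This gives a better dependence on $m$, but relies on the empirical process theory of Mendelson (2010).

In this paper we show that the direct approach has an elementary proof, also for dependent data. With all parameters allowed to vary with $T$, we obtain

$$\|\sin(U,\widehat U)\|_F=O_P\left[\frac{\|\Sigma\|_2}{\lambda_m-\lambda_{m+1}}\left\{\frac{s(m+\log d)}{T(1-\|A\|_2)}\right\}^{1/2}\right].\tag{1.2}$$

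This implies (1.1) as printed whenever $\|\Sigma\|_2=O(m)$, however fast $\|A\|_2$ approaches one. It implies the scale invariant form of (1.1) for every $\Sigma$.

The idea is to write the error matrix as a product $LR^{\mathrm T}$, so that the noise is bilinear in a pair $(L,R)$ lying in a convex body. The value of a bilinear form at a point of this body is four times its average over a half-size copy inside the body. Jensen's inequality then replaces the maximum by an integral, and it remains to compute one Gaussian moment generating function.

The averaging device is not new. Zhivotovskiy (2021, proof of Proposition 2) uses it on Euclidean balls, following the PAC-Bayesian method of Catoni and Giulini (2017), and Nakakita et al. (2022) apply that method to dependent matrices. Treating the factors of a low rank matrix separately is familiar from Candès and Plan (2011). Our contribution is to apply the device to the estimation error itself, with norms chosen so that one Chernoff bound covers all sample sizes and error levels.

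## 2 Background

For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm and $\langle B,C\rangle=\mathrm{tr}(B^{\mathrm T}C)$. The support of a matrix $V$ is the set of indices of its nonzero rows, and $\|V\|_0$ is the size of this set. We write $\mathbb V$ for the set of $d\times m$ matrices with orthonormal columns.

For $U,\widehat U\in\mathbb V$, let $\Pi=UU^{\mathrm T}$ and $\widehat\Pi=\widehat U\widehat U^{\mathrm T}$. The canonical angle distance is $\|\sin(U,\widehat U)\|_F=\|\Pi(I_d-\widehat\Pi)\|_F$. Expanding the squares gives

$$\|\sin(U,\widehat U)\|_F^2=m-\langle\Pi,\widehat\Pi\rangle=\tfrac12\|\widehat\Pi-\Pi\|_F^2.\tag{2.1}$$

For $m=1$ the distance is $|\sin\angle(u_1,\widehat u_1)|$.

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Gaussian process in $\mathbb R^d$ with mean zero. Put $\Gamma_h=E(X_{t+h}X_t^{\mathrm T})$ and $\Sigma=\Gamma_0$. We measure temporal dependence by any finite number $\tau$ such that

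$$\sum_{h\in\mathbb Z}\|\Gamma_h\|_2\le\tau\|\Sigma\|_2.\tag{2.2}$$

Such a process is a lag $p$ vector autoregression if

$$X_{t+1}=\sum_{i=1}^pA_iX_{t-i+1}+Z_{t+1},\tag{2.3}$$

where $Z_{t+1}\sim N_d(0,\Psi)$ is independent of $(X_{t'})_{t'\le t}$. For $p=1$ and $A=A_1$, we have $\Gamma_h=\Gamma_{-h}^{\mathrm T}=A^h\Sigma$ for $h\ge0$. If $\|A\|_2<1$, summing a geometric series shows that (2.2) holds with

$$\tau=\frac{1+\|A\|_2}{1-\|A\|_2}.\tag{2.4}$$

## 3 Sparse Principal Subspace Estimation for Time Series

Let $u_1,\ldots,u_d$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$, and let $U=(u_1,\ldots,u_m)$. Here $1\le m\le s\le d$ and $m<d$. As in Wang et al. (2013), we assume

$$\|U\|_0\le s,\qquad \gamma=\lambda_m-\lambda_{m+1}>0.\tag{3.1}$$

With $S=T^{-1}\sum_{t=1}^TX_tX_t^{\mathrm T}$, the estimator is any measurable solution of

$$\widehat U\in\operatorname{argmax}\,\langle S,VV^{\mathrm T}\rangle\quad\text{subject to}\quad V\in\mathbb V,\ \|V\|_0\le s.\tag{3.2}$$

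## 4 Theoretical Properties

We begin with a tail bound that holds for every $T$. The proofs are in Appendix A.

**Theorem 4.1.** Let $(X_t)$ be a stationary Gaussian process with mean zero satisfying (2.2) and (3.1). For every $r>0$, the estimator in (3.2) satisfies

$$\mathbb P\left\{\|\sin(U,\widehat U)\|_F\ge r\right\}\le\binom ds\,256^{ms}\exp\left(-\frac{T\gamma^2r^2}{256\,\tau\|\Sigma\|_2^2}\right).\tag{4.1}$$

For the lag 1 model this gives the theorem of Wang et al. (2013), for the leading eigenvector and for the principal subspace alike.

**Theorem 4.2.** Let $(X_t)$ be a lag 1 vector autoregression with $\|A\|_2<1$ satisfying (3.1). For every $x>0$, with probability at least $1-e^{-x}$,

$$\|\sin(U,\widehat U)\|_F\le\frac{23\,\|\Sigma\|_2}{\lambda_m-\lambda_{m+1}}\left\{\frac{6ms+s\log(ed/s)+x}{T(1-\|A\|_2)}\right\}^{1/2}.\tag{4.2}$$

Consequently (1.2) holds, and so do the following statements.

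1. The rate (1.1) holds as printed if $\|\Sigma\|_2=O(m)$, and in particular if $\|\Sigma\|_2$ is bounded.
2. The rate (1.1) with $\|\Sigma\|_2^2$ in place of $\|\Sigma\|_2$ holds with no restriction on $\|\Sigma\|_2$.

**Remark 4.3.** Theorem 4.2 contains the rate that the original argument establishes. The last tail bound in the proof of Theorem 4.1 of Wang et al. (2013) has the threshold

$$2(t_1+2\delta/T^{1/2})(t_2+4\delta),\qquad \delta^2=2\|\Sigma\|_2/(1-\|A\|_2).$$

The factor $t_2+4\delta$ is then absorbed into the constant. This requires $\delta=O(1)$ and hence $\|\Sigma\|_2=O(1)$, which is covered by statement 1. If the factor is kept, the argument gives at best the rate $m\delta^2\{s\log(d)/T\}^{1/2}/\gamma$. Statement 2 improves this by the factor $(1-\|A\|_2)^{1/2}$.

We next consider lag $p$. Let $\widetilde X_t=(X_t^{\mathrm T},\ldots,X_{t-p+1}^{\mathrm T})^{\mathrm T}$ have covariance matrix $\widetilde\Sigma$, and let

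$$\widetilde A=\begin{pmatrix}A_1\ \cdots\ A_{p-1}&A_p\\ I_{(p-1)d}&0\end{pmatrix}.$$

**Corollary 4.4.** Suppose that (2.3) and (3.1) hold and that $\widetilde A$ has spectral radius less than one. Then

$$\|\sin(U,\widehat U)\|_F=O_P\left[\frac{\|\widetilde\Sigma\|_2}{\lambda_m-\lambda_{m+1}}\left\{\frac{s(m+\log d)}{T}\sum_{h=0}^\infty\|\widetilde A^h\|_2\right\}^{1/2}\right].$$

The corresponding corollary of Wang et al. (2013) has $1/(1-\|\widetilde A\|_2)$ in place of the series. The series is needed for $p\ge2$, since $\widetilde A$ then contains an identity block and $\|\widetilde A\|_2\ge1$.

## 5 Implications of the Main Results

Our first example shows that, for $m=1$, the boundedness of $\|\Sigma\|_2$ in statement 1 cannot be relaxed to any rate of growth.

**Example 5.1.** Let $d=s=2$, $m=1$, $A=0$ and $\Sigma=c_T\,\mathrm{diag}(2,1)$, where $c_T\to\infty$. The estimator is the leading eigenvector $(\cos\phi,\sin\phi)^{\mathrm T}$ of $S$, where $2\phi\in(-\pi,\pi]$ is the polar angle of $(S_{11}-S_{22},\,2S_{12})$.

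Now $(S_{11}-S_{22})/c_T\to1$ in probability, and $T^{1/2}S_{12}/c_T\to N(0,2)$ in distribution. Hence $T^{1/2}\sin\phi\to N(0,2)$ in distribution. The rate in (1.1) equals $2\{\log(2)/(c_TT)\}^{1/2}=o(T^{-1/2})$, so (1.1) fails. Appending zero coordinates gives a counterexample with growing $d$, provided that $c_T/\log d\to\infty$.

**Example 5.2.** Suppose that $\|A\|_2$ stays away from one and $\|\Sigma\|_2/\gamma$ is bounded. Integrating the tail in (4.2) gives

$$E\|\sin(U,\widehat U)\|_F^2=O\left[\frac{s\{m+\log(ed/s)\}}{T}\right].$$

When $s\ge2m$ and this rate is at most one, it matches the minimax lower bound for independent data with spikes of constant size (Cai et al., 2013, Theorem 3). The square of the rate in (1.1) is instead proportional to $m^2s\log(d)/T$.

## 6 Discussion

The shortest earlier route that we know combines the curvature inequality of Vu and Lei (2013) with Proposition 2.4 of Basu and Michailidis (2015) and an $\epsilon$-net. Our proof shares three things with it: the curvature inequality, a union bound over supports, and the chi-square calculation that underlies the Gaussian Hanson–Wright inequality.

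That route must also pass to a restricted spectral norm, count the points of a net, transfer the bound from the net to the sphere, and handle the two regimes of the Hanson–Wright tail. Here one factorization and one use of Jensen's inequality replace these steps. Moreover, their proposition as stated leads to the factor $(1-\|A\|_2)^{-1}$ and must be refined to reach the square root in (1.1).

We have not optimized the constants. We also do not claim the smaller factor $(\lambda_1\lambda_{m+1})^{1/2}$ in place of $\|\Sigma\|_2$, which Vu and Lei (2013, Theorem 3.4) obtain for independent data under further conditions.

## Appendix A

### Proof of Theorem 4.1

Rescaling the data changes none of $U$, $\widehat U$, $\tau$ and $\gamma/\|\Sigma\|_2$. We therefore assume $\|\Sigma\|_2=1$, so that $\gamma\le1$, and we put $n=T/\tau$.

We need two lemmas. The first exchanges a maximum and an expectation. It is the averaging step of Zhivotovskiy (2021), written for arbitrary norms.

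**Lemma A.1.** Let $\mathbb K$ be the product of the closed unit balls of two norms on an $N$-dimensional real vector space. Every random bilinear form $f$ on this space satisfies

$$E\max_{z\in\mathbb K}e^{f(z)/4}\le4^N\sup_{z\in\mathbb K}Ee^{f(z)}.$$

*Proof.* Let $z=(L,R)\in\mathbb K$. By convexity, the set $\mathbb K_z=(z+\mathbb K)/2$ lies in $\mathbb K$, and its volume is $4^{-N}\mathrm{vol}(\mathbb K)$. It is the product of two sets that are symmetric about $L/2$ and $R/2$. The average of $f$ over it is therefore $f(L/2,R/2)=f(z)/4$. By Jensen's inequality,

$$e^{f(z)/4}\le\frac1{\mathrm{vol}(\mathbb K_z)}\int_{\mathbb K_z}e^f\le\frac{4^N}{\mathrm{vol}(\mathbb K)}\int_{\mathbb K}e^f .$$

The right side does not depend on $z$. Maximize over $z$ and take expectations. □

The second lemma is the classical calculation for a weighted chi-square sum; compare Laurent and Massart (2000).

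**Lemma A.2.** If $B\in\mathbb R^{d\times d}$, $\|B\|_2\le1$ and $0\le\theta\le n/4$, then

$$E\exp\left(\theta\langle S-\Sigma,B\rangle\right)\le\exp\left(2\theta^2\|B\|_F^2/n\right).$$

*Proof.* We may assume that $B$ is symmetric, since symmetrizing preserves the left side and increases neither norm. Let $\Omega$ be the covariance matrix of $(X_1^{\mathrm T},\ldots,X_T^{\mathrm T})^{\mathrm T}$. Its $h$-th block diagonal has spectral norm $\|\Gamma_h\|_2$, so $\|\Omega\|_2\le\tau$ by (2.2).

The variable $\langle S,B\rangle$ has the law of $g^{\mathrm T}Hg$, where $g\sim N(0,I_{Td})$ and $H=T^{-1}\Omega^{1/2}(I_T\otimes B)\Omega^{1/2}$. The eigenvalues $\mu_j$ of $H$ satisfy $|\mu_j|\le1/n$ and

$$\sum_j\mu_j^2\le\frac{\tau}{T^2}\left\|(I_T\otimes B)\Omega^{1/2}\right\|_F^2=\frac\tau T\,\mathrm{tr}(B\Sigma B)\le\frac{\|B\|_F^2}{n}.$$

After centering and rotating $g$, we see that $\langle S-\Sigma,B\rangle$ has the law of $\sum_j\mu_j(g_j^2-1)$. For $|y|\le1/4$,

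$$\log Ee^{y(g_j^2-1)}=-y-\tfrac12\log(1-2y)=\sum_{k\ge2}\frac{(2y)^k}{2k}\le2y^2 .$$

Take $y=\theta\mu_j$ and sum over $j$. □

*Proof of Theorem 4.1.* Write $\varepsilon=\|\sin(U,\widehat U)\|_F$ and $\Delta=\widehat\Pi-\Pi$. Then $\|\Delta\|_F^2=2\varepsilon^2$ by (2.1). Also $\|\Delta\|_2\le1$, because $-\Pi\preceq\Delta\preceq\widehat\Pi$.

We first derive the curvature inequality of Vu and Lei (2013). The numbers $w_i=u_i^{\mathrm T}\widehat\Pi u_i$ lie in $[0,1]$ and sum to $m$. By (2.1), $\sum_{i\le m}(1-w_i)=\sum_{i>m}w_i=\varepsilon^2$. Since $U$ is feasible in (3.2), we have $\langle S,\Delta\rangle\ge0$, and so

$$\langle S-\Sigma,\Delta\rangle\ge\sum_{i\le m}\lambda_i(1-w_i)-\sum_{i>m}\lambda_iw_i\ge\gamma\varepsilon^2.\tag{A.1}$$

For each $J\subset\{1,\ldots,d\}$ of size $s$, consider the $d\times2m$ matrices supported in $J\cup\mathrm{supp}(U)$. They form a space of dimension at most $4ms$. Let $\mathbb K_J$ be the set of pairs $(L,R)$ of such matrices with

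$$\max\left\{\|L\|_2,\ \frac{\|L\|_F}{2^{1/2}r}\right\}\le1,\qquad\|R\|_2\le1,$$

and let $M_J=\max_{(L,R)\in\mathbb K_J}\langle S-\Sigma,LR^{\mathrm T}\rangle$. On $\mathbb K_J$ we have $\|LR^{\mathrm T}\|_2\le1$ and $\|LR^{\mathrm T}\|_F^2\le2r^2$. Lemma A.1 with $f(L,R)=\theta\langle S-\Sigma,LR^{\mathrm T}\rangle$, followed by Lemma A.2, gives

$$Ee^{\theta M_J/4}\le256^{ms}\exp\left(4\theta^2r^2/n\right)\qquad(0\le\theta\le n/4).\tag{A.2}$$

Suppose that $\varepsilon\ge r$, and choose $J\supset\mathrm{supp}(\widehat U)$. Let the columns of $R$ be an orthonormal basis of the column space of $(U,\widehat U)$, padded with zero columns to make $2m$. Put $L=(r/\varepsilon)\Delta R$. Then $(L,R)\in\mathbb K_J$ and $LR^{\mathrm T}=(r/\varepsilon)\Delta$, so (A.1) gives $M_J\ge\gamma r\varepsilon\ge\gamma r^2$.

By Markov's inequality and (A.2),

$$\mathbb P(\varepsilon\ge r)\le\sum_J\mathbb P(M_J\ge\gamma r^2)\le\binom ds\,256^{ms}\exp\left(\frac{4\theta^2r^2}{n}-\frac{\theta\gamma r^2}{4}\right).$$

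The choice $\theta=n\gamma/32$ is allowed because $\gamma\le1$. It makes the exponent $-n\gamma^2r^2/256$, which proves (4.1). □

### Proof of Theorem 4.2

*Proof.* Set the right side of (4.1) equal to $e^{-x}$ and solve for $r$. The bounds $\binom ds\le(ed/s)^s$, $\log256<6$ and $\tau\le2/(1-\|A\|_2)$, together with $512^{1/2}<23$, give (4.2) and hence (1.2).

Since $d\ge2$, we have $m+\log d\le3m\log d$. The rate in (1.2) is therefore at most $(3\|\Sigma\|_2/m)^{1/2}$ times the rate in (1.1). Both statements follow. □

### Proof of Corollary 4.4

*Proof.* The process $(\widetilde X_t)$ is a lag 1 autoregression with transition matrix $\widetilde A$. For $h\ge0$, the matrix $\Gamma_h$ is thus the upper left block of $\widetilde A^h\widetilde\Sigma$. Hence (2.2) holds with

$$\tau=\frac{2\|\widetilde\Sigma\|_2}{\|\Sigma\|_2}\sum_{h=0}^\infty\|\widetilde A^h\|_2,$$

which is finite by the assumption on the spectral radius. Apply Theorem 4.1 and use $\|\Sigma\|_2\le\|\widetilde\Sigma\|_2$. □
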